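# Valid Targeted Inference For Covariate-adjusted Response-adaptive RCTs: A Short Proof By Monotone Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a covariate-adjusted, response-adaptive (CARA) randomized controlled trial (RCT), the rule that assigns treatment is re-estimated as responses come in, so the observations are dependent. Zheng, Chambaz and van der Laan (2015) studied such a trial under bracketing entropy conditions on working models that may grow with the sample size. They showed that the design converges, and that a targeted estimator of the treatment effect is consistent and asymptotically Gaussian even if the response model is wrong. Their proof imports two maximal inequalities for martingales and adds a chaining argument with adaptive truncation.

We give a short proof that imports no result from empirical process theory or martingale limit theory. If one chains along decreasing upper brackets, then every link is non-positive. The upper deviations of a non-positive function are sub-Gaussian, with a scale given by its $L^2$-norm, so no truncation is needed. The resulting inequality yields both the uniform laws of large numbers and the equicontinuity that the theorem requires.

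# 1 Introduction

## 1.1 Inference in covariate-adjusted, response-adaptive trials

A CARA RCT assigns each patient to a treatment with a probability that depends on her covariates and on the records of earlier patients. The investigators can thus learn an efficient design while the trial is running. In exchange, the final analysis has to cope with data that are neither independent nor identically distributed (i.i.d.).

Zheng, Chambaz and van der Laan (2015), henceforth ZCL, consider a trial in which the response model and the randomization scheme are both fitted by weighted empirical risk minimization over general classes of functions. The treatment effect is estimated by targeted minimum loss estimation (TMLE, van der Laan and Rubin, 2006). Their Theorem 1 asserts that the design converges, that the TMLE is consistent, and that its studentized version is asymptotically standard normal. We give a simpler proof of this theorem.

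The main difficulty is that the response model is fitted on the same data over which it is later averaged. One must therefore bound a family of martingales uniformly over a class whose size is measured by $L^2$-brackets. The usual method writes each function as a sum of links between successive approximations and applies Bernstein's inequality to the links. That inequality has a term proportional to the supremum norm of the link. A link that is small in $L^2$ need not be uniformly small, so these terms cannot be summed. The standard remedy, *adaptive truncation*, stops each chain at a level that depends on the sample point and bounds the stopped parts separately.

We avoid the obstacle instead. For deviations *above* the mean, the troublesome term involves only an *upper* bound on the link. If a function is approached from above by a decreasing sequence, that bound is zero and the term vanishes. Deviations below the mean are handled by changing the sign of the function. The argument uses only one-step conditional moments, so adaptive sampling adds no work.

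## 1.2 Literature review

Chambaz and van der Laan (2014) obtained robust targeted inference for CARA designs based on discrete summaries of the covariates. ZCL removed this restriction, and Chambaz, Zheng and van der Laan (2017) developed a related theory for optimal treatment rules. The proof in ZCL quotes Proposition A.2 and Corollary A.8 of van Handel (2011). It derives a uniform law of large numbers from the first, and uses the second in a separate chaining argument with truncation (their Lemma 9).

Adaptive truncation goes back to Bass (1985) and Ossiander (1987). See Pollard (2002) for an exposition, and van de Geer (2000, Theorem 8.13) for martingales. The closest result to our Proposition 1 is Theorem 1 of Bibaut, Chambaz, Dimakopoulou, Kallus and van der Laan (2021). It is a bracketing inequality for importance-weighted sequential processes, it allows growing weights, and it too is proved by adaptive truncation. Like these authors, we bracket the unweighted functions. For i.i.d. data, Proposition 1 is essentially Lemma 3.4.2 of van der Vaart and Wellner (1996).

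Other recent analyses change the assumptions or the estimator. Zhang and van der Laan (2025) treat a related TMLE under supremum-norm entropy conditions, and assume that the fitted response converges. Hadad et al. (2021) and Saco (2026) score each observation with a response model fitted on earlier observations only, which removes the need for uniform bounds.

Both of our ingredients are known. Running minima of upper brackets appear, for instance, in van de Geer and Lederer (2013, Section 6.1 of the arXiv version), who then go on to truncate. The sub-Gaussian lower tail of a sum of non-negative variables is classical; see Maurer (2003). Our contribution is to observe that together they make truncation unnecessary, a point we have not met elsewhere. The statistical outline is that of ZCL: convergence of the minimizers, an exact expansion based on the score equation, and a martingale central limit theorem.

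## 1.3 Organization of the article

Section 2 describes the trial and states the theorem. Section 3 compares the statement with the original one. Section 4 presents the steps of the proof, and Section 5 is a brief discussion. The appendix contains the proofs.

# 2 The targeted CARA RCT and its asymptotics

## 2.1 Data, statistical parameter, optimal randomization scheme

An observation is $O\equiv(W,A,Y)$, with covariates $W$, treatment $A\in\{0,1\}$ and response $Y\in[0,1]$. The law of $W$ and the conditional law of $Y$ given $(A,W)$ are fixed and unknown. A randomization scheme $g$ is a conditional law $g(a|w)$ of $A$ given $W$, and $P_g$ is the resulting law of $O$. We write $P_gf$ for the integral of $f$. With $Q_0(A,W)\equiv E(Y|A,W)$, the parameter of interest is
$$\psi_0\equiv E\big(Q_0(1,W)-Q_0(0,W)\big).$$
The design aims at the Neyman scheme, which minimizes $g\mapsto P_g[(Y-Q_0)^2/g^2]$.

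The $i$th patient is randomized by a scheme $g_i$ computed from $O_1,\dots,O_{i-1}$. Given these observations, $O_i$ has law $P_{g_i}$. We denote the corresponding conditional expectation by $E_{i-1}$.

## 2.2 Loss functions and working models

Let $\mathcal Q_1\subset\mathcal Q_2\subset\cdots$ be working models for $Q_0$, with union $\mathcal Q$. Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be sets of schemes, with union $\mathcal G$, and let $g^r$ be a reference scheme. For some $c\in(0,1/2]$, the scheme $g^r$ and all members of $\mathcal Q$ and $\mathcal G$ take values in $[c,1-c]$. We do not assume that $Q_0\in\mathcal Q$.

Let $L$ be a loss function such that $L(\mathcal Q)\equiv\{L(Q):Q\in\mathcal Q\}$ is uniformly bounded. Examples are the squared error $(Y-Q)^2$ and
$$L^{\rm kl}(Q)\equiv-Y\log Q-(1-Y)\log(1-Q).$$

## 2.3 Adaptive sampling and targeted inference

Start with $g_1\equiv1/2$. For $n\ge2$, take
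$$Q_n\in\arg\min_{Q\in\mathcal Q_n}\sum_{i<n}L(Q)(O_i)\frac{g^r(A_i|W_i)}{g_i(A_i|W_i)},\tag{1}$$
$$g_n\in\arg\min_{g\in\mathcal G_n}\sum_{i<n}\frac{(Y_i-Q_n(A_i,W_i))^2}{g(A_i|W_i)\,g_i(A_i|W_i)}.\tag{2}$$

Let $\mathcal E$ be a compact interval with $0$ in its interior. Put $\Theta_n\equiv\mathcal Q_n\times\mathcal G_n\times\mathcal E$ and $\Theta\equiv\mathcal Q\times\mathcal G\times\mathcal E$. For $\theta=(Q,g,\epsilon)\in\Theta$, define
$$Q^*_\theta(a,w)\equiv\operatorname{expit}\Big(\operatorname{logit}Q(a,w)+\epsilon\frac{2a-1}{g(a|w)}\Big),\qquad q_\theta(w)\equiv Q^*_\theta(1,w)-Q^*_\theta(0,w).$$
The targeting step selects
$$\epsilon_n\in\arg\min_{\epsilon\in\mathcal E}\sum_{i\le n}L^{\rm kl}\big(Q^*_{(Q_n,g_n,\epsilon)}\big)(O_i)\frac{g_n(A_i|W_i)}{g_i(A_i|W_i)}.\tag{3}$$
As in ZCL, the procedure presupposes that these minimizers exist and are chosen measurably. With $\theta_n\equiv(Q_n,g_n,\epsilon_n)$, the TMLE and its variance estimator are
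$$\psi_n^*\equiv\frac1n\sum_{i\le n}q_{\theta_n}(W_i),$$
$$\Sigma_n\equiv\frac1n\sum_{i\le n}\Big(\frac{2A_i-1}{g_i(A_i|W_i)}\big(Y_i-Q^*_{\theta_n}(A_i,W_i)\big)+q_{\theta_n}(W_i)-\psi_n^*\Big)^2.$$

## 2.4 Further notation

Write $P\equiv P_{g^r}$, and $\|\cdot\|$ for the norm of $L^2(P)$. If $f$ is a random function, then $Pf$ and $\|f\|$ integrate over its argument only.

A $\delta$-bracket is a set $[l,u]\equiv\{f:l\le f\le u\}$ with $\|u-l\|\le\delta$. Let $N(\delta,\mathcal F)$ be the least number of $\delta$-brackets that cover a class $\mathcal F$ of measurable functions, and set
$$J(\delta,\mathcal F)\equiv\int_0^\delta\sqrt{\log N(x,\mathcal F)}\,dx.$$
For bracketing purposes, a scheme $g$ is identified with the function $g(1|\cdot)$ of $W$.

A point $t_\infty\in T$ is a *well-separated minimizer* of $M$ on $T$ if, for every $\delta>0$,
$$\inf\{M(t):t\in T,\ \|t-t_\infty\|\ge\delta\}>M(t_\infty).$$
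Finally, $a\lesssim b$ means that $a\le Cb$ for a constant $C$ that does not depend on the sample size, the data or the arguments.

## 2.5 Asymptotics

We keep the labels used by ZCL.

**A1.** The response is not a function of $(A,W)$, that is, $P(Y-Q_0)^2>0$.

*Existence of projections.*

**A2.** The map $Q\mapsto PL(Q)$ has a well-separated minimizer $Q_\infty$ on $\mathcal Q$.

**A3.** The map $g\mapsto P[(Y-Q_\infty)^2/(gg^r)]$ has a well-separated minimizer $g_\infty$ on $\mathcal G$.

**A4.** The map $\Lambda:\epsilon\mapsto P_{g_\infty}L^{\rm kl}(Q^*_{(Q_\infty,g_\infty,\epsilon)})$ has a unique minimizer $\epsilon_\infty$ on $\mathcal E$.

*Complexity of the working models.*

**A5.** $J(1,\mathcal Q_n)=o(\sqrt n)$ and $J(1,L(\mathcal Q_n))=o(\sqrt n)$.

**A5\*.** $J(\delta_n,\mathcal Q_n)\to0$ for every positive sequence $\delta_n\to0$.

**A6.** $J(1,\mathcal G_n)=o(\sqrt n)$.

**A6\*.** $J(\delta_n,\mathcal G_n)\to0$ for every positive sequence $\delta_n\to0$.

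**Theorem 1** (asymptotics of the targeted CARA RCT). *Suppose that A2, A3, A5 and A6 hold.*

*(i) The design converges: $\|g_n-g_\infty\|=o_P(1)$.*

*(ii) If A4 also holds, then $\psi^*_n=\psi_0+\Lambda'(\epsilon_\infty)+o_P(1)$. In particular, $\psi_n^*$ is consistent when $\epsilon_\infty$ is interior to $\mathcal E$.*

*(iii) If A4 holds with $\epsilon_\infty$ interior to $\mathcal E$, and if A1, A5\* and A6\* hold, then $\sqrt{n/\Sigma_n}\,(\psi_n^*-\psi_0)$ converges in law to $N(0,1)$.*

# 3 Comments on Section 2

## 3.1 On the correspondence with the original statement

Our $Q_n$, $Q_\infty$, $g_\infty$, $\epsilon_\infty$ and $Q^*_{\theta_n}$ are called $Q_{Y,\beta_n}$, $Q_{Y,\beta_0}$, $g_0^*$, $\epsilon_0$ and $Q^*_{Y,\beta_n}$ by ZCL. The design, the estimators and the entropy conditions are theirs. Since $|g-g'|(A|W)=|g-g'|(1|W)$, the distance in (i) is their $\|g_n-g_0^*\|_{2,Q_{W,0}}$. ZCL further assume that $W$ is bounded, that densities exist, and that the population risks attain their infima on every $\mathcal Q_n$ and $\mathcal G_n$. We do not need these assumptions.

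We have made explicit two conventions that ZCL use in their proof without listing them in the theorem. The statement is false without either of them, as the next two examples show. The examples play no role in the proof.

## 3.2 On the fluctuation parameter

The proof of Proposition 3 in ZCL sets the derivatives of the population and empirical criteria to zero at their minimizers over $\mathcal E$. It thus reads A4 as providing an interior minimizer. Part (ii) above also identifies the limit when the minimizer is an endpoint.

For an example, let $g^r=1/2$, $\mathcal Q_n=\mathcal G_n=\{1/2\}$ and $\mathcal E=[-s,s]$. Whatever the value of $W$, let $Y$ be uniform on $[0.6,0.8]$ if $A=1$ and uniform on $[0.2,0.4]$ if $A=0$. Then $\psi_0=0.4$, $q_\theta=\tanh\epsilon$ and $\Lambda'(\epsilon)=\tanh\epsilon-0.4$. All of A1–A6\* hold, yet $\psi_n^*\le\tanh s$. Consistency fails if $\tanh s<0.4$, and the central limit theorem fails also if $\tanh s=0.4$.

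## 3.3 On the loss function

Uniform boundedness of $L(\mathcal Q)$ is invoked in the proof of Proposition 1 in ZCL. It is automatic for both losses that they propose.

To see that it cannot simply be dropped, let $W$ be uniform on $[0,1]$, let $Y$ be uniform on $[0.4,0.6]$ independently of $(A,W)$, and let $g^r=1/2$. Take $\mathcal G_n=\{1/2,2/3\}$ and $\mathcal Q_n=\{Q^0,\dots,Q^n\}$. Here $Q^k(a,w)\equiv1/2+at_k$, with $t_0=0$ and distinct $t_1,t_2,\dots\in[1/4,1/3]$. Set
$$L(Q^k)\equiv(Y-Q^k)^2+2^k\mathbf 1\{W\le2^{-k}\}.$$
The last term has mean 1 for every $k$, so A2, A3, A5 and A6 hold with $Q_\infty=Q^0$ and $g_\infty=1/2$. With probability tending to one, all of $W_1,\dots,W_n$ exceed $2^{-n}$, and then $Q^n$ beats $Q^0$ in (1). The mean squared residual of $Q_n$ is then at least $1/16$ in arm 1, against $1/300$ in arm 0. Hence (2) selects $2/3$ with probability tending to one.

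# 4 Building blocks of Theorem 1

Let $\omega_i\equiv g^r(A_i|W_i)/g_i(A_i|W_i)$ and $\kappa\equiv1/c$. For every bounded measurable $f$,
$$0\le\omega_i\le\kappa\qquad\text{and}\qquad E_{i-1}[\omega_if(O_i)]=Pf.\tag{4}$$
Define
$$P_nf\equiv\frac1n\sum_{i\le n}\omega_if(O_i),\qquad\nu_n\equiv\sqrt n\,(P_n-P).$$
For a function of $W$ alone, we also use the unweighted mean $\bar P_nf\equiv n^{-1}\sum_{i\le n}f(W_i)$. Expectations and probabilities involving suprema are understood as outer ones.

**Proposition 1** (maximal inequality). *Let $b,\delta>0$, and suppose that $|f|\le b$ and $\|f\|\le\delta$ for all $f\in\mathcal F$. Then, with $I\equiv\delta+J(\delta,\mathcal F)$,*
$$E\sup_{f\in\mathcal F}|\nu_nf|\le16\sqrt\kappa\,I+\frac{\kappa bI^2}{\delta^2\sqrt n}.\tag{5}$$

**Corollary 1.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be classes with a common uniform bound.*

*(a) If $J(1,\mathcal F_n)=o(\sqrt n)$, then $\sup_{f\in\mathcal F_n}|(P_n-P)f|=o_P(1)$. The same holds with $P_{n-1}$ in place of $P_n$.*

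*(b) Suppose that $J(\delta_n,\mathcal F_n)\to0$ whenever $\delta_n\to0$. If $f_n\in\mathcal F_n$ is random and $\|f_n\|=o_P(1)$, then $\nu_nf_n=o_P(1)$.*

These two results use nothing about the trial except (4). For functions of $W$, (4) is also true with weights equal to 1. Both results therefore hold for $\bar P_n$ when the classes and brackets consist of functions of $W$.

One lemma controls the entropy of every class we need other than $L(\mathcal Q_n)$. For $\theta,\theta'\in\Theta$, let
$$\rho_{\theta,\theta'}(w)\equiv\sum_{a=0,1}|Q-Q'|(a,w)+|g-g'|(1|w)+|\epsilon-\epsilon'|.$$
Call a family $\{f_\theta:\theta\in\Theta\}$ *Lipschitz* if it is uniformly bounded and $|f_\theta-f_{\theta'}|\lesssim\rho_{\theta,\theta'}$ pointwise.

**Lemma 1** (entropy of Lipschitz families). *If $\{f_\theta\}$ is Lipschitz and $\mathcal F_n\equiv\{f_\theta:\theta\in\Theta_n\}$, then*
$$J(\delta,\mathcal F_n)\lesssim J(\delta,\mathcal Q_n)+J(\delta,\mathcal G_n)+\sqrt\delta.$$
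*Hence Corollary 1(a) applies to $\mathcal F_n$ under A5 and A6, and Corollary 1(b) applies under A5\* and A6\*.*

The family $q_\theta$ is Lipschitz, and so are
$$m_\theta\equiv\frac{(Y-Q)^2}{gg^r},\qquad\ell_\theta\equiv\frac g{g^r}L^{\rm kl}(Q^*_\theta),\qquad d_\theta\equiv\frac{2A-1}{g^r}(Y-Q^*_\theta).$$
Indeed, for each value of $A$, all four are smooth functions of
$$\big(Y,\ g^r(1|W),\ Q(0,W),\ Q(1,W),\ g(1|W),\ \epsilon\big)\in[0,1]\times[c,1-c]^4\times\mathcal E.$$
By the triangle inequality, $\theta\mapsto\rho_{\theta,\theta'}$ is also Lipschitz for fixed $\theta'$. Differentiation and conditioning on $(A,W)$ give, respectively,
$$\partial_\epsilon\ell_\theta=-d_\theta\qquad\text{and}\qquad Pd_\theta+Pq_\theta=\psi_0\qquad(\theta\in\Theta).\tag{6}$$
The second identity is the usual robustness property of the efficient influence curve.

We can now state the three statistical steps. Write $\theta_\infty\equiv(Q_\infty,g_\infty,\epsilon_\infty)$ and $\rho_n\equiv\rho_{\theta_n,\theta_\infty}$.

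**Proposition 2** (convergence of the minimizers). *Under A2, A3, A5 and A6, both $\|Q_n-Q_\infty\|$ and $\|g_n-g_\infty\|$ are $o_P(1)$. If A4 also holds, then so are $\epsilon_n-\epsilon_\infty$, $\|\rho_n\|$ and $\bar P_n\rho_n$.*

**Proposition 3** (limit of $\psi_n^*$). *Under A2, A3, A4, A5 and A6, $\psi_n^*=\psi_0+\Lambda'(\epsilon_\infty)+o_P(1)$.*

For a scheme $g$, put $D(g)\equiv(g^r/g)\,d_{\theta_\infty}+q_{\theta_\infty}-\psi_0$. Let $D_i\equiv D(g_i)(O_i)$ and $\Sigma_0\equiv P_{g_\infty}D(g_\infty)^2$.

**Proposition 4** (asymptotic linearity and central limit theorem). *Under the assumptions of Theorem 1(iii),*
$$\sqrt n\,(\psi_n^*-\psi_0)=\frac1{\sqrt n}\sum_{i\le n}D_i+o_P(1),\tag{7}$$
*and this converges in law to $N(0,\Sigma_0)$. Moreover, $\Sigma_0>0$ and $\Sigma_n=\Sigma_0+o_P(1)$.*

Parts (i) and (ii) of Theorem 1 are contained in Propositions 2 and 3. Part (iii) follows from Proposition 4 and Slutsky's lemma.

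# 5 Discussion

The main saving is the proof of Proposition 1. It consists of one telescoping sum and the inequality $e^x\le1+x+x^2$ for $x\le1$. Together with Corollary 1, it replaces Lemmas 5–10 and 12 of ZCL, including the two results they quote from van Handel (2011). Truncation levels, stopped chains, nested partitions and brackets in a Bernstein-type norm are no longer needed. A smaller saving comes from indexing the classes by the same parameter $\theta$, so that Lemma 1 replaces their separate entropy calculations.

Proposition 1 applies to any sampling scheme that satisfies (4). In particular, taking $\omega_i=1$ gives a proof without truncation of the classical bracketing inequality for bounded classes and i.i.d. data.

# A Appendix

Section A.1 proves the results of Section 4. It uses two elementary lemmas, which are stated and proved in Section A.2.

## A.1 Main proofs

*Proof of Proposition 1.* Assume that $I<\infty$, and let $\mathcal F^\pm\equiv\mathcal F\cup(-\mathcal F)$. Then $\sup_{\mathcal F}|\nu_nf|=\sup_{\mathcal F^\pm}\nu_nf$. Bracketing numbers at most double, so $J(\delta,\mathcal F^\pm)\le I$. Put $\delta_k\equiv2^{-k}\delta$ and $h_k\equiv\log N(\delta_k,\mathcal F^\pm)$. Since $N(\cdot,\mathcal F^\pm)$ is non-increasing,
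$$\delta\sqrt{h_0}\le I,\qquad\sum_{k\ge0}\delta_k\sqrt{h_k}\le2I.\tag{8}$$

For each $k\ge0$, fix a cover of $\mathcal F^\pm$ by $e^{h_k}$ many $\delta_k$-brackets. We may take their ends to have values in $[-b,b]$. Given $f\in\mathcal F^\pm$, choose at each level a bracket that contains $f$, and let $u_k$ be the pointwise minimum of the upper ends chosen at levels $0,\dots,k$. Then
$$b\ge u_0\ge u_1\ge\cdots\ge f,\qquad\|u_k-f\|\le\delta_k.$$
For any $K$, we have $P_n(f-u_K)\le0$ and $P(u_K-f)\le\delta_K$. Therefore
$$\nu_nf\le\nu_nu_0+\sum_{k=1}^K\nu_n(u_k-u_{k-1})+\sqrt n\,\delta_K.\tag{9}$$

As $f$ varies, $u_0$ ranges over at most $e^{h_0}$ functions. Each is bounded above by $b$ and has norm at most $2\delta_0$. The link $u_k-u_{k-1}$ ranges over at most $e^{h_0+\dots+h_k}$ functions. Since
$$f-u_{k-1}\le u_k-u_{k-1}\le0,$$
each link has norm at most $\delta_{k-1}=2\delta_k$ and is *bounded above by zero*.

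Apply Lemma 2 to each term of (9), with upper bound $b$ for $u_0$ and upper bound $0$ for the links. Letting $K\to\infty$, we get
$$E\sup_{f\in\mathcal F^\pm}\nu_nf\le\frac{\kappa bh_0}{\sqrt n}+4\sqrt\kappa\sum_{k\ge0}\delta_k\sum_{j\le k}\sqrt{h_j}=\frac{\kappa bh_0}{\sqrt n}+8\sqrt\kappa\sum_{j\ge0}\delta_j\sqrt{h_j}.$$
Now (8) gives (5). □

*Proof of Corollary 1.* Let $b\ge1$ be a common bound.

(a) Use (5) with $\delta=b$, at sample size $n$ or $n-1$. Since $I\le b+bJ(1,\mathcal F_n)=o(\sqrt n)$, the right-hand side is $o(\sqrt n)$. Markov's inequality gives the claim.

(b) Choose $\delta_n\to0$ slowly enough that $\delta_n\ge n^{-1/4}$ and $\Pr(\|f_n\|>\delta_n)\to0$. Use (5) for the class $\{f\in\mathcal F_n:\|f\|\le\delta_n\}$. Here $I\le\delta_n+J(\delta_n,\mathcal F_n)\to0$ and $\delta_n^2\sqrt n\ge1$, so the right-hand side tends to zero. This class contains $f_n$ with probability tending to one, and Markov's inequality applies again. □

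*Proof of Lemma 1.* Since $g^r\ge c$, every function $f$ of $(A,W)$ satisfies
$$\|f(a,\cdot)\|\le c^{-1/2}\|f\|\qquad(a=0,1).\tag{10}$$
Fix $x>0$. Take minimal covers of $\mathcal Q_n$ and $\mathcal G_n$ by $x$-brackets, and cover $\mathcal E$ by at most $1+|\mathcal E|/x$ intervals of length $x$, where $|\mathcal E|$ is the length of $\mathcal E$. The products of these sets are cells that cover $\Theta_n$. If $\theta$ and $\theta'$ lie in the same cell, built from brackets $[l,u]$ and $[l',u']$, then
$$\rho_{\theta,\theta'}\le R\equiv\sum_{a=0,1}(u-l)(a,\cdot)+(u'-l')+x,$$
and $\|R\|\lesssim x$ by (10).

Pick one $\theta'\in\Theta_n$ in each cell that meets $\Theta_n$. If $C$ is the Lipschitz constant of the family, the brackets $[f_{\theta'}-CR,f_{\theta'}+CR]$ cover $\mathcal F_n$. Their ends are functions of $W$ whenever the $f_\theta$ are. Thus, for some constant $C'\ge1$,
$$\log N(C'x,\mathcal F_n)\le\log N(x,\mathcal Q_n)+\log N(x,\mathcal G_n)+|\mathcal E|/x.$$
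Take square roots and integrate over $0<x<\delta/C'$. □

*Proof of Proposition 2.* We apply Lemma 3 three times.

By (1), $Q_n$ minimizes $P_{n-1}L(Q)$ over $\mathcal Q_n$. By A5 and Corollary 1(a), this criterion is uniformly within $o_P(1)$ of $PL(Q)$. So A2 gives $\|Q_n-Q_\infty\|=o_P(1)$.

By (2), $g_n$ minimizes $P_{n-1}m_{(Q_n,g,0)}$ over $\mathcal G_n$. By the Lipschitz property, (10), Lemma 1 and Corollary 1(a),
$$\sup_{g\in\mathcal G_n}\big|P_{n-1}m_{(Q_n,g,0)}-Pm_{(Q_\infty,g,0)}\big|\lesssim\sup_{\theta\in\Theta_n}|(P_{n-1}-P)m_\theta|+\|Q_n-Q_\infty\|=o_P(1).$$
So A3 gives $\|g_n-g_\infty\|=o_P(1)$.

By (3), $\epsilon_n$ minimizes $P_n\ell_{(Q_n,g_n,\epsilon)}$ over $\mathcal E$, while $\Lambda(\epsilon)=P\ell_{(Q_\infty,g_\infty,\epsilon)}$. For the same reasons,
$$\sup_{\epsilon\in\mathcal E}\big|P_n\ell_{(Q_n,g_n,\epsilon)}-\Lambda(\epsilon)\big|\lesssim\sup_{\theta\in\Theta_n}|(P_n-P)\ell_\theta|+\|Q_n-Q_\infty\|+\|g_n-g_\infty\|=o_P(1).$$
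The unique minimizer of a continuous function on a compact interval is well separated. So A4 gives $\epsilon_n-\epsilon_\infty=o_P(1)$.

Finally, (10) yields $\|\rho_n\|=o_P(1)$. Corollary 1(a), applied to the Lipschitz family $\rho_{\theta,\theta_\infty}$, then yields $\bar P_n\rho_n=P\rho_n+o_P(1)=o_P(1)$. □

*Proof of Proposition 3.* By Lemma 1, Corollary 1(a) and Proposition 2,
$$\psi_n^*=\bar P_nq_{\theta_n}=Pq_{\theta_n}+o_P(1)=Pq_{\theta_\infty}+o_P(1).$$
By (6), $Pq_{\theta_\infty}=\psi_0-Pd_{\theta_\infty}=\psi_0+\Lambda'(\epsilon_\infty)$. Differentiation under the integral is allowed because $d_\theta$ is uniformly bounded. □

*Proof of Proposition 4.*

*Linear expansion.* By Proposition 2, $\epsilon_n$ is interior to $\mathcal E$ with probability tending to one. On that event, the first identity in (6) gives $P_nd_{\theta_n}=0$. The second then gives
$$\psi_n^*-\psi_0=(P_n-P)d_{\theta_n}+(\bar P_n-P)q_{\theta_n}.\tag{11}$$
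The families $d_\theta-d_{\theta_\infty}$ and $q_\theta-q_{\theta_\infty}$ are Lipschitz, and at $\theta=\theta_n$ their norms are $\lesssim\|\rho_n\|=o_P(1)$. By Lemma 1 and Corollary 1(b), replacing $\theta_n$ with $\theta_\infty$ changes the right-hand side of (11) by $o_P(n^{-1/2})$. After this replacement it equals $n^{-1}\sum_{i\le n}D_i$, by (6). This proves (7).

*Conditional variances.* The $D_i$ are uniformly bounded, and $E_{i-1}D_i=0$ by (4) and (6). Moreover,
$$v_i\equiv E_{i-1}D_i^2=P\big[(g_i/g^r)D(g_i)^2\big].$$
The integrand is uniformly Lipschitz in the value $g_i(A|W)\in[c,1-c]$, so $|v_i-\Sigma_0|\lesssim\|g_i-g_\infty\|$. Proposition 2 and bounded convergence give $E|v_i-\Sigma_0|\to0$. Hence
$$\eta_n\equiv\frac1n\sum_{i\le n}E|v_i-\Sigma_0|\to0.\tag{12}$$
Conditioning on $(A,W)$ and using A1, we also find
$$\Sigma_0\ge P_{g_\infty}\frac{(Y-Q_0)^2}{g_\infty^2}=P\frac{(Y-Q_0)^2}{g_\infty g^r}\ge P(Y-Q_0)^2>0.$$

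*Convergence in law.* What remains is an easy case of the martingale central limit theorem (Brown, 1971), and we include the standard argument. Fix $t\in\mathbb R$, and take $n$ so large that $r\equiv1-t^2\Sigma_0/(2n)\in[0,1]$. Let $\varphi_k\equiv E\exp\big(\mathrm it\,n^{-1/2}\sum_{j\le k}D_j\big)$, so that $\varphi_0=1$. A second-order Taylor expansion of $E_{k-1}\exp(\mathrm it\,n^{-1/2}D_k)$ gives
$$|\varphi_k-r\varphi_{k-1}|\lesssim\frac{t^2}nE|v_k-\Sigma_0|+\frac{|t|^3}{n^{3/2}}.$$
Multiplying by $r^{n-k}\le1$ and summing over $k$, we obtain
$$|\varphi_n-r^n|\lesssim t^2\eta_n+|t|^3n^{-1/2}\to0.$$
Since $r^n\to e^{-t^2\Sigma_0/2}$, the right-hand side of (7) converges in law to $N(0,\Sigma_0)$.

*Variance estimator.* We have $\Sigma_n=n^{-1}\sum_{i\le n}\hat D_i^2$, where $\hat D_i\equiv\omega_id_{\theta_n}(O_i)+q_{\theta_n}(W_i)-\psi_n^*$. The $\hat D_i$ are uniformly bounded, and $|\hat D_i-D_i|\lesssim\rho_n(W_i)+|\psi_n^*-\psi_0|$. By Propositions 2 and 3,
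$$\Big|\Sigma_n-\frac1n\sum_{i\le n}D_i^2\Big|\lesssim\bar P_n\rho_n+|\psi_n^*-\psi_0|=o_P(1).$$
The variables $D_i^2-v_i$ are bounded martingale differences, hence orthogonal, so their average tends to zero in $L^2$. Together with (12), this gives $\Sigma_n=\Sigma_0+o_P(1)$. □

## A.2 Technical results

**Lemma 2** (one-sided bound for a finite class). *Let $b,h\ge0$ and $\sigma>0$. Let $\mathcal F$ consist of at most $e^h$ bounded functions, each satisfying $f\le b$ and $\|f\|\le\sigma$. Then*
$$E\max_{f\in\mathcal F}\nu_nf\le2\sigma\sqrt{\kappa h}+\frac{\kappa bh}{\sqrt n}.$$

*Proof of Lemma 2.* If $h=0$, both sides vanish. Otherwise, define $\lambda>0$ by
$$1/\lambda\equiv\kappa b+\sigma\sqrt{\kappa n/h}.$$
Then $\lambda\omega_if(O_i)\le1$. Since $e^x\le1+x+x^2$ for all $x\le1$, (4) gives
$$E_{i-1}e^{\lambda\omega_if(O_i)}\le1+\lambda Pf+\lambda^2\kappa\sigma^2\le e^{\lambda Pf+\lambda^2\kappa\sigma^2}.$$
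Conditioning successively yields $Ee^{\lambda\sqrt n\,\nu_nf}\le e^{n\lambda^2\kappa\sigma^2}$. By Jensen's inequality,
$$E\max_{f\in\mathcal F}\nu_nf\le\frac1{\lambda\sqrt n}\log\sum_{f\in\mathcal F}Ee^{\lambda\sqrt n\,\nu_nf}\le\frac h{\lambda\sqrt n}+\lambda\sqrt n\,\kappa\sigma^2.$$
The first term on the right equals $\kappa bh/\sqrt n+\sigma\sqrt{\kappa h}$, and the second is at most $\sigma\sqrt{\kappa h}$. □

The last lemma is the usual consistency argument for $M$-estimators (compare van der Vaart and Wellner, 1996, Corollary 3.2.3, and Lemma 4 of ZCL).

**Lemma 3** (convergence of minimizers). *Let $T_1\subset T_2\subset\cdots$ have union $T$, and let $t_\infty$ be a well-separated minimizer of $M$ on $T$. If $t_n$ minimizes a random function $M_n$ over $T_n$ and $\sup_{T_n}|M_n-M|=o_P(1)$, then $\|t_n-t_\infty\|=o_P(1)$.*

*Proof of Lemma 3.* For large $n$ we have $t_\infty\in T_n$, so $M_n(t_n)\le M_n(t_\infty)$. Hence
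$$M(t_n)-M(t_\infty)\le2\sup_{T_n}|M_n-M|=o_P(1).$$
The claim follows because $t_\infty$ is well separated. □

# References

R. F. Bass. Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Z. Wahrsch. Verw. Gebiete*, 70:591–608, 1985.

A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus, and M. J. van der Laan. Risk minimization from adaptively collected data: guarantees for supervised and policy learning. arXiv:2106.01723, 2021.

B. M. Brown. Martingale central limit theorems. *Ann. Math. Statist.*, 42(1):59–66, 1971.

A. Chambaz and M. J. van der Laan. Inference in targeted group-sequential covariate-adjusted randomized clinical trials. *Scand. J. Stat.*, 41(1):104–140, 2014.

A. Chambaz, W. Zheng, and M. J. van der Laan. Targeted sequential design for targeted learning inference of the optimal treatment rule and its mean reward. *Ann. Statist.*, 45(6):2537–2564, 2017.

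V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci. USA*, 118(15), 2021.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), Article 15, 2003.

M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 15(3):897–919, 1987.

D. Pollard. Maximal inequalities via bracketing with adaptive truncation. *Ann. Inst. H. Poincaré Probab. Statist.*, 38(6):1039–1052, 2002.

G. Saco. Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559, 2026.

S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

S. van de Geer and J. Lederer. The Bernstein–Orlicz norm and deviation inequalities. *Probab. Theory Related Fields*, 157:225–250, 2013. arXiv:1111.2450.

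M. J. van der Laan and D. Rubin. Targeted maximum likelihood learning. *Int. J. Biostat.*, 2(1), 2006.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

R. van Handel. On the minimal penalty for Markov order estimation. *Probab. Theory Related Fields*, 150:709–738, 2011.

W. Zhang and M. J. van der Laan. Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. arXiv:2508.09135, 2025.

W. Zheng, A. Chambaz, and M. J. van der Laan. Drawing valid targeted inference when covariate-adjusted response-adaptive RCT meets data-adaptive loss-based estimation, with an application to the LASSO. U.C. Berkeley Division of Biostatistics Working Paper 339, 2015.
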